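\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\mt}[1]{\mathbb{#1}}
\newcommand{\br}{\vc{r}}
\newcommand{\bw}{\vc{w}}
\newcommand{\bu}{\vc{u}}
\newcommand{\bx}{\vc{x}}
\newcommand{\bz}{\vc{z}}
\newcommand{\bb}{\vc{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\obj}{\mathrm{obj}}
\newcommand{\hobj}{\widehat{\mathrm{obj}}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Minimax Rates for Feature Multi-Selection}
\author{Claude}
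\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When features are noisy, a learner can pay for several judgments of each. To divide a budget of $B$ judgments among $d$ features, it must project the loss of every allocation from $m$ examples with only $k$ judgments per feature. Sabato and Kalai bounded the error of this projection by $\tilde O(s^3/(\lambda^2\sqrt m))$, where $s=\min(B,d)$ and $\lambda$ is a sparse eigenvalue of the noise-free covariance. We show that, up to logarithmic factors, the minimax error is
\[
\min\left\{1,\ \sqrt{\frac{s+\min(B,d/\lambda)/k^2}{\lambda m}}\right\}.
\]
Our upper and lower bounds agree up to a constant, logarithms included, when $\lambda\le 1/4$ is at least inverse polynomial in $s$. They answer two questions of Sabato and Kalai, on faster convergence and on the best choice of $k$. We also determine the rate for uncorrelated features.
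\end{abstract}

\section{Introduction}

This paper studies how much data is needed to plan the purchase of noisy features. In \emph{feature multi-selection} \citep{SK13}, a linear regressor receives the average of $r[a]$ independent judgments of each feature $a$, and the total number of judgments may not exceed a budget $B$. The allocation $\br$ is chosen from a training sample in which every feature was judged $k$ times. Since $r[a]$ can be far larger than $k$, the loss of $\br$ has to be extrapolated.

The main theorem of \citet[Theorem 3.1]{SK13} states that this can be done for all allocations at once, with error
\begin{equation}\label{eq:old}
O\left(\frac{s^3\ln(Bd/\delta)}{\lambda^2\sqrt m}\right)
\end{equation}
and confidence $1-\delta$. Here $m$ is the sample size, $d$ is the number of features, $s=\min(B,d)$, and $\lambda$ is the least eigenvalue of the noise-free covariance of any $s$ features. They asked whether a faster rate is possible, and which $k$ is best when the total number of training judgments is fixed.

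A small example suggests the answer. Take a feature whose mean varies across objects with variance $\lambda$, and whose judgments have noise of constant variance. It becomes useful after about $1/\lambda$ repeats. For small $k$, the training sample reveals its variance $\lambda$ only to a relative accuracy of about $1/(k\lambda\sqrt m)$. However, the budget can pay for just $\lambda B$ such features. If their errors add in squares, the total is $\sqrt{B/(k^2\lambda m)}$. So the budget itself limits the cost of extrapolation. We prove that this is the true cost, for arbitrary correlations and for noise that depends on the object.

Our contributions are: (a) an upper bound that replaces $s^3/\lambda^2$ in \eqref{eq:old} by $\sqrt{s/\lambda}$ when $B\le k^2d$, and by at most $\sqrt s/\lambda$ always, up to logarithms; (b) a lower bound for all estimators, which matches it in $B,d,k,\lambda$ and $m$ and identifies the best $k$; and (c) the corresponding rate for uncorrelated features. Along the way we correct two points in the statement of the earlier theorem.

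\section*{Related Work}

The model and the estimators are due to \citet{SK13}. We know of no later improvement of \eqref{eq:old}, and of no earlier lower bound for this problem. \citet{RM16} allocate resources among noisy features for classification. \citet{XXZ26} prove minimax rates for choosing an affordable set of model outputs, without repeated judgments.

In statistics, \citet{LW12} and \citet{BRT17} estimate sparse coefficients from noisy covariates. \citet{DPR26} give minimax prediction rates for Gaussian covariates that have the same isotropic noise in training and in testing. \citet{VG18} estimate the explained variance of a single regression. In our problem the explained variance must be estimated simultaneously at many noise levels that were never observed.

The noise-free part of our analysis is a restricted isometry estimate. \citet{RV08}, \citet{HR17} and \citet{BDJR21} prove such estimates for bounded vectors. \citet{BIK26} show that $O(s\ln(es)\ln(ed/s))$ rows of a flat orthogonal matrix suffice at a fixed accuracy, by charging all scales to one entropy potential. This order is necessary by the subspace example of \citet{BLLMR23}, which we adapt in one of our lower bounds. We need explicit dependence on the accuracy and a general covariance, so we include a proof of a suitable version. It is only a tool here, and we do not count it as a contribution. It combines an entropy potential with chaining of mutual information \citep{AAV18,ZTL22} and with a decomposition into concentrated measures in the spirit of \citet{Austin18}.

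Restricted isometry alone does not give our rate. Applied directly to the averaged judgments, it pays for the whole second moment of the training noise, and loses a factor of order $\sqrt{1+\min(B,1/\lambda)/k}$. Lemma~\ref{lem:noise} is what removes this factor.

\section{Preliminary assumptions and definitions}

An object $O$ is drawn at random together with its label $Y$, which we regard as part of the object. Given $O$, all judgments are independent, and the judgments of a feature $a\in[d]$ are identically distributed, with mean $\mu[a]=\mu_O[a]$ and variance $v_O[a]$. Labels and judgments lie in $[-1,1]$. The correlation vector, the external covariance and the internal variances are
\[
\bb=\E[Y\mu],\qquad \Sigma=\E[\mu\mu^T],\qquad v[a]=\E\,v_O[a].
\]
\citet{SK13} also assume $\E\mu=0$. Our upper bounds do not need this, and all our examples satisfy it.

The set of repeat vectors is $R_B=\{\br\in\mathbb N^d:\sum_a r[a]\le B\}$, where $B\geq1$. Let $\sub_\br$ restrict a vector or a matrix to the support of $\br$, and put
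\[
\bb_\br=\sub_\br(\bb),\qquad \Sigma_\br=\sub_\br(\Sigma)+\Diag\big(v[a]/r[a]:r[a]>0\big).
\]
A linear predictor $\bw$ that acts on averages of $\br$ judgments has squared loss $\ell(\bw,\br)=\E Y^2-2\ip{\bw,\bb_\br}+\bw^T\Sigma_\br\bw$. Writing $\ell(\br)=\min_\bw\ell(\bw,\br)$, the quantity to be estimated is
\[
\obj(\br)=\E Y^2-\ell(\br)=\bb_\br^T\Sigma_\br^{-1}\bb_\br\in[0,1].
\]

For $\lambda\in(0,1]$, let $\mathcal P_\lambda$ be the class of distributions with $\sub_\br(\Sigma)\succeq\lambda\mt I$ for all $\br\in R_B$. Our rates involve four quantities:
\[
s=\min(B,d),\qquad \rho=\min(B,1/\lambda),\qquad N=\min(B,d/\lambda),\qquad t=N/\rho.
\]
One can read $\rho$ as the largest useful number of repeats, $N$ as the useful part of the budget, and $t$ as the number of features that can be repeated $\rho$ times. Note that $t=\max(1,\lambda N)\in[1,s]$.

The training sample consists of $m$ independent labeled objects with $k\ge2$ judgments of each feature. The \emph{minimax error} $\err(k,m)$ is the infimum of the numbers $\eta$ for which some estimator $F$ satisfies $\max_{\br\in R_B}|F(\br)-\obj(\br)|\le \eta$ with probability at least $3/4$, under every distribution in $\mathcal P_\lambda$. We define $\err_{\rm diag}(k,m)$ in the same way for the members of $\mathcal P_\lambda$ with diagonal $\Sigma$. The letters $c,C$ denote positive universal constants that may change from line to line.

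\section{Estimating the Projected Loss}

Let $\E_m$ denote the average over the training sample. For one example, let $\bar x[a]$ and $\hat v(\bx)[a]$ be the mean and the unbiased sample variance of the $k$ judgments of $a$. Both objectives of \citet{SK13} are built from
\[
\hat\bb=\E_m[Y\bar\bx],\qquad \hat v=\E_m\hat v(\bx),\qquad \hat\Sigma=\E_m[\bar\bx\bar\bx^T]-\Diag(\hat v)/k .
\]

\subsection{The Scoring Objective}

The Scoring objective is intended for diagonal $\Sigma$. With the convention $0/0=0$, it is
\[
\hobj_{\rm sc}(\br)=\sum_{a:r[a]>0}\frac{\hat b[a]^2}{\max(0,\hat\Sigma_{aa})+\hat v[a]/r[a]} .
\]

\subsection{The Full Objective}

Form $\hat\bb_\br$ and $\hat\Sigma_\br$ from the estimates as $\bb_\br$ and $\Sigma_\br$ were formed from the true values. Using the pseudo-inverse, set
\[
\hat\bw_\br=\hat\Sigma_\br^+\hat\bb_\br,\qquad \hobj(\br)=\ip{\hat\bb_\br,\hat\bw_\br}.
\]
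This is the quantity analyzed in the proof of \eqref{eq:old}. The Full algorithm as printed first applies a step called MakePSD, which replaces the $d\times d$ matrix $\hat\Sigma$ by its positive part. We omit that step. Proposition~\ref{prop:psd} shows that it can cause a constant error when $d\gg m$.

\subsection{Guarantees}

The first theorem is our replacement for \eqref{eq:old}. The estimator has no tuning parameters and does not need to know $\lambda$.

\begin{theorem}\label{thm:upper}
Let the distribution belong to $\mathcal P_\lambda$, let $\delta\in(0,1)$, and define $\eps>0$ by
\[
\eps^2=\frac1{\lambda m}\left(s\ln\frac{es}{\lambda}\,\ln\frac{ed}{s\delta}+\frac N{k^2}\ln\frac{ed}{t\delta}\right).
\]
If $\eps\le c$, then with probability at least $1-\delta$, for all $\br\in R_B$,
\[
|\hobj(\br)-\obj(\br)|\le C\eps\qquad\text{and}\qquad \ell(\hat\bw_\br,\br)-\ell(\br)\le C\eps^2 .
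\]
\end{theorem}

The proofs of all results in this subsection are in Appendix~\ref{app}. The bound is uniform, so it covers any rule for searching $R_B$, including the greedy one. An exact maximizer $\hat\br$ of $\hobj$, which may be hard to compute, satisfies $\ell(\hat\bw_{\hat\br},\hat\br)\le\min_{\br\in R_B}\ell(\br)+C\eps$. No further training judgments are needed to fit this predictor.

The next theorem shows that neither term of $\eps$ can be avoided. Put
\[
\Phi_1=s\ln(es)\ln(ed/s),\qquad \Phi_2=N\ln(ed/t).
\]

\begin{theorem}\label{thm:lower}
For all $B,d,m\ge1$, $k\ge2$ and $\lambda\le1/4$,
\[
\err(k,m)\ge c\min\left\{1,\sqrt{\frac{\Phi_1+\Phi_2/k^2}{\lambda m}}\right\}.
\]
Suppose also that $B$ is a power of two and $2\le B\le d/2$. Then for every rule that selects $\hat\br\in R_B$ there is a distribution in $\mathcal P_\lambda$ under which, with probability at least $1/4$,
\[
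\ell(\hat\br)-\min_{\br\in R_B}\ell(\br)\ge c\min\big\{1,\sqrt{\Phi_1/(\lambda m)}\big\}.
\]
\end{theorem}

Since $\err(k,m)\le1$ trivially, the two theorems determine $\err(k,m)$ up to a factor $CG$, where
\[
G=\sqrt{1+\ln(1/\lambda)/\ln(es)} .
\]
This is a constant whenever $\lambda\ge(es)^{-O(1)}$. For smaller $\lambda$ the gap $G$ remains.

\citet{SK13} asked whether one can match the least-squares rate $\sqrt{s\alpha^2/m}$ of \citet{SST10}, where $\alpha$ bounds the norm of the optimal predictors. Those predictors satisfy $\bw^T\Sigma_\br\bw\le1$, so one may take $\alpha=\lambda^{-1/2}$. With this value, and up to logarithms, the answer is yes for $B\le k^2d$ and no in general. For $B\ge d/\lambda$, every estimator loses a further factor of order $1+1/(k\sqrt\lambda)$.

For uncorrelated features the rate is smaller, because $s$ and $1/\lambda$ are added instead of multiplied.

\begin{theorem}\label{thm:diag}
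Let $\Psi=s+N/k+(1+\rho/k^2)/\lambda$. Suppose the distribution is in $\mathcal P_\lambda$ and $\Sigma$ is diagonal. If $m\ge C\Psi\ln(ed/\delta)$, then with probability at least $1-\delta$, for all $\br\in R_B$,
\[
|\hobj_{\rm sc}(\br)-\obj(\br)|\le C\sqrt{\frac{\Psi\ln(e/\delta)}m}+C\,\frac{\Psi\ln(ed/\delta)}m .
\]
Conversely, $\err_{\rm diag}(k,m)\ge c\min\{1,\sqrt{\Psi/m}\}$ for all $m$ and all $\lambda\le1/4$.
\end{theorem}

Thus for $\lambda\le1/4$ the Scoring objective is minimax optimal up to a constant once $m\ge C\Psi\ln^2(ed)$. The diagonal part of the earlier theorem states an error of $O(\ln(Bd/\delta)/(\lambda^2\sqrt m))$, with no polynomial dependence on $s$. Taking $B=d=m$ and $\lambda=1/4$ above shows that no estimator achieves this. The earlier argument bounds the error of each feature, and these errors still have to be summed. The second correction concerns MakePSD.

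\begin{proposition}\label{prop:psd}
Let $B=1$, $k=2$ and $d=m^2$. For all large $m$ there is a distribution in $\mathcal P_{1/4}$ under which the Full objective with the MakePSD step has error at least $1/40$, with probability at least $1/8$.
\end{proposition}

\subsection{The Number of Training Judgments}

Suppose that labeled objects are plentiful, and that $M$ training judgments can be bought in total. Choosing $k$ then leaves $m_k=\lfloor M/(kd)\rfloor$ examples.

\begin{corollary}
Let $\lambda\le1/4$, $k^*=\max\{2,\lceil\sqrt{\Phi_2/\Phi_1}\rceil\}$ and $M\ge k^*d$. Then $\err(k^*,m_{k^*})\le CG\cdot\err(k,m_k)$ for all $2\le k\le M/d$. If $B\le d$, then $k^*=2$.
\end{corollary}
\begin{proof}
Up to a factor of two, $(\Phi_1+\Phi_2/k^2)/m_k$ equals $(d/M)(k\Phi_1+\Phi_2/k)$. Up to another such factor, $k^*$ minimizes this over $k\geq2$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}. If $B\le d$, then $\Phi_2\le B\ln(ed)\le\Phi_1$.
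\end{proof}

This supports the preference for small $k$ that \citet{SK13} observed in their experiments, and also shows where it ends. For $B>d$ the best $k$ for projecting the loss is, up to logarithms, $\sqrt{\min(B/d,1/\lambda)}$.

\section{Conclusions}

We have determined how accurately the loss of every allocation can be projected, and how many judgments per feature should be collected for this purpose. Two questions remain. One is to close the gap $G$ for very small $\lambda$. The other is to find the optimal regret of \emph{selecting} an allocation when $B\gg d$. In that range selection can be easier than estimation, since an even allocation is nearly optimal once $B\gg d/\lambda$.

\begin{thebibliography}{99}\small
\bibitem[Asadi et al.(2018)]{AAV18} A. Asadi, E. Abbe and S. Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.
\bibitem[Austin(2018)]{Austin18} T. Austin. Measure concentration and the weak Pinsker property. \emph{Publ. Math. IH\'ES}, 128, 2018.
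\bibitem[Belloni et al.(2017)]{BRT17} A. Belloni, M. Rosenbaum and A. Tsybakov. Linear and conic programming estimators in high-dimensional errors-in-variables models. \emph{J. R. Stat. Soc. B}, 79, 2017.
\bibitem[B\l asiok et al.(2023)]{BLLMR23} J. B\l asiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Walsh matrices. \emph{Discrete Analysis}, 2023:3.
\bibitem[Boucheron et al.(2013)]{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem[Brugiapaglia et al.(2021)]{BDJR21} S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. \emph{Appl. Comput. Harmon. Anal.}, 53, 2021.
\bibitem[Burstein et al.(2026)]{BIK26} W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.
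\bibitem[Dang et al.(2026)]{DPR26} H. Dang, P. Patil and A. Rinaldo. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.
\bibitem[Haviv and Regev(2017)]{HR17} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{Geometric Aspects of Functional Analysis}, 2017.
\bibitem[Loh and Wainwright(2012)]{LW12} P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.}, 40, 2012.
\bibitem[Massart(2007)]{Massart07} P. Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
\bibitem[Richman and Mannor(2016)]{RM16} O. Richman and S. Mannor. How to allocate resources for features acquisition? arXiv:1607.02763.
\bibitem[Rudelson and Vershynin(2008)]{RV08} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61, 2008.
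\bibitem[Rudelson and Vershynin(2013)]{RV13} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem[Sabato and Kalai(2013)]{SK13} S. Sabato and A. Kalai. Feature multi-selection among subjective features. \emph{ICML}, 2013. arXiv:1302.4297.
\bibitem[Srebro et al.(2010)]{SST10} N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. \emph{NIPS}, 2010.
\bibitem[Verzelen and Gassiat(2018)]{VG18} N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 24, 2018.
\bibitem[Xu et al.(2026)]{XXZ26} Z. Xu, X. Xu and D. Zhou. Prediction with foundation models under deployment budgets. arXiv:2611.12466.
\bibitem[Zhou et al.(2022)]{ZTL22} R. Zhou, C. Tian and T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. arXiv:2201.12192.
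\end{thebibliography}

\appendix
\section{Analysis}\label{app}

\subsection{Notations}

Write $L=\ln(es/\lambda)$ and $K=\ln(ed/(s\delta))$, so that $L,K\ge1$ and $sLK/(\lambda m)\le\eps^2$. An unmarked norm is Euclidean. Entropy and mutual information are denoted by $H$ and $I$. A variable $Z$ is \emph{$\eta$-subgaussian} if $\E e^{\theta(Z-\E Z)}\le e^{\theta^2\eta^2/2}$ for all real $\theta$. By Hoeffding's lemma, a variable in $[-1,1]$ is $1$-subgaussian. We use the following standard facts; see \citet{BLM13} for (F2) and (F3).

\begin{itemize}
\item[(F1)] \emph{Nets.} The unit sphere of an $n$-dimensional inner product space has a $1/4$-net of size at most $9^n$. The largest absolute value of a quadratic or bilinear form on unit vectors is at most twice its largest absolute value on such nets.
\item[(F2)] \emph{Bernstein's inequality.} Let $\E Z=0$ and $\E|Z|^q\le q!\,\sigma^2\alpha^{q-2}$ for all integers $q\ge2$. Then $|\E_mZ|\le C(\sigma\sqrt{h/m}+\alpha h/m)$ with probability at least $1-2e^{-h}$.
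\item[(F3)] \emph{Bousquet's inequality.} Let $Z=\max_f|\E_mf-\E f|$ over finitely many functions with values in $[0,\Gamma]$ and variance at most $\Gamma$. Then $Z\le2\E Z+C\sqrt{\Gamma h/m}+C\Gamma h/m$ with probability at least $1-e^{-h}$.
\item[(F4)] \emph{The Hanson--Wright inequality} \citep{RV13}. If the $e_i$ are independent and centered and $|e_i|\le2$, then $\P(|\sum_{i\ne j}\mt A_{ij}e_ie_j|>\tau)\le C\exp(-c\tau/\|\mt A\|_F)$.
\item[(F5)] \emph{Fano's inequality.} Let $n\ge2$ and $\KL(P_i\|Q)\le(\ln n)/(8m)$ for all $i\in[n]$. Then no test based on $m$ independent draws identifies $i$ with probability at least $3/4$ under every $P_i$. Indeed, data processing would otherwise give $\KL(\mathrm{Ber}(3/4)\|\mathrm{Ber}(1/n))\le(\ln n)/8$, which fails for every $n\ge2$.
\item[(F6)] \emph{Packings} \citep[Lemmas 4.7 and 4.10]{Massart07}. There are at least $e^{n/8}$ points of $\{\pm1\}^n$ at pairwise Hamming distance at least $n/4$. If $n\le d/8$, there are at least $e^{cn\ln(ed/n)}$ subsets of $[d]$ of size $n$ whose pairwise intersections have size at most $n/2$.
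\end{itemize}

\subsection{Proof of Theorem~\ref{thm:upper}}

Assume $\eps\le1$ throughout. Call $(\br,\bw)$ \emph{admissible} if $\br\in R_B$, the vector $\bw$ vanishes outside the support of $\br$, and
\[
\bw^T\Sigma\bw+\sum_{a:r[a]>0}w[a]^2v[a]/r[a]\le1 .
\]
Then $\bw$ is $s$-sparse and $\|\bw\|^2\le1/\lambda$. We identify $\bw$ with $\sub_\br(\bw)$. For a single example, put
\[
\xi=\bar\bx-\mu,\qquad \mt N=\xi\xi^T-\Diag(\hat v(\bx))/k .
\]
The error in the covariance has four parts:
\begin{equation}\label{eq:split}
\begin{aligned}
\bw^T(\hat\Sigma_\br-\Sigma_\br)\bw={}&\E_m[\bw^T\mt N\bw]+2\E_m[\ip{\bw,\mu}\ip{\bw,\xi}]\\
&+\sum_{a:r[a]>0}w[a]^2\,\frac{\hat v[a]-v[a]}{r[a]}+(\E_m-\E)\ip{\bw,\mu}^2 .
\end{aligned}
\end{equation}

We begin with the first part, which is the cost of extrapolation. Features with many repeats contribute a large variance to it, but there are few of them. The proof balances these two effects at every scale.

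\begin{lemma}\label{lem:noise}
With probability at least $1-\delta$, all admissible pairs satisfy $|\E_m[\bw^T\mt N\bw]|\le C\eps$.
\end{lemma}
\begin{proof}
\emph{A fixed pair of vectors.} Let $e_{a,i}$ be the $i$th judgment of $a$ minus $\mu[a]$. Then
\[
\mt N_{aa'}=\frac1{k^2}\sum_{i,i'}e_{a,i}e_{a',i'}\quad(a\ne a'),\qquad
\mt N_{aa}=\frac1{k(k-1)}\sum_{i\ne i'}e_{a,i}e_{a,i'} .
\]
So $Z=\bu^T\mt N\bz$ is a quadratic form in the $e_{a,i}$ with no square terms. The coefficient of the ordered pair $((a,i),(a',i'))$ is at most $2|u[a]z[a']|/k^2$ in absolute value. Condition on $O$, use $v_O\le1$ and (F4), and then average over $O$. This gives $\E Z=0$ and
\begin{equation}\label{eq:chaos}
\E Z^2\le\frac8{k^2}\|\bz\|^2\sum_au[a]^2v[a],\qquad
\P(|Z|>\tau)\le C\exp\Big(-\frac{ck\tau}{\|\bu\|\|\bz\|}\Big).
\end{equation}

Let $\rho_j=2^{-j}\rho$, and let $J$ be the least $j\ge0$ with $\rho_j\le kL$. Then $\rho_j\ge1$ for $0\le j\le J$. For these $j$ define the norm
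\[
|\bu|_j^2=\lambda\|\bu\|^2+\frac1{\rho_j}\sum_au[a]^2v[a].
\]
Suppose $|\bu|_j\le1$ and $\sqrt\lambda\|\bz\|\le1$. By \eqref{eq:chaos}, $\E Z^2\le\sigma^2:=8\rho_j/(\lambda k^2)$, and $\P(|Z|>\tau)\le Ce^{-\tau/\alpha}$ with $\alpha=C/(\lambda k)$. Choose $\tau=C\alpha L$ so that this probability is at most $\lambda^2$. For $q\ge2$, the Cauchy--Schwarz inequality and $\alpha^2\lambda\le C\sigma^2$ give
\[
\E|Z|^q\le\tau^{q-2}\sigma^2+\lambda(\E Z^{2q})^{1/2}\le\tau^{q-2}\sigma^2+C\lambda\,q!\,(2\alpha)^q\le Cq!\,\sigma^2(C\alpha L)^{q-2}.
\]
Hence (F2) applies to $Z$, with $C\sigma$ and $C\alpha L$ in place of $\sigma$ and $\alpha$.

\emph{A union bound.} Put $h(j,n)=n\ln(ed/(n\delta))+j$ for $j<J$, and $h(J,n)=n\ln(ed/(n\delta))$. There are at most $(ed/n)^n$ sets of $n$ features, and (F1) needs $81^n$ pairs of vectors for each. Apply (F2) with $h=Ch(j,n)$. For large $C$ the failure probabilities sum to at most $\delta$ over all $j\le J$ and $n\in[d]$. Outside this event,
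\begin{equation}\label{eq:block}
|\E_m[\bu^T\mt N\bz]|\le C|\bu|_j\sqrt\lambda\|\bz\|\left(\sqrt{\frac{\rho_jh(j,n)}{\lambda k^2m}}+\frac{Lh(j,n)}{\lambda km}\right)
\end{equation}
whenever $j\le J$ and $\bu,\bz$ are supported in a common set of size $n$.

\emph{Using the budget.} Fix an admissible pair. On the support of $\br$, let $\tilde r[a]=\min(r[a],1/\lambda)\le\rho$. Since $v[a]/\tilde r[a]\le v[a]/r[a]+\lambda$,
\[
\sum_a\tilde r[a]\le N,\qquad \sum_aw[a]^2v[a]/\tilde r[a]\le2 .
\]
For $j<J$ let $A_j=\{a:\tilde r[a]>\rho_j/2\}$. Let $A_J$ be the support of $\br$, and let $A_{-1}=\emptyset$. Write $n_j=|A_j|$, let $\bw_j$ agree with $\bw$ on $A_j$ and vanish elsewhere, and put $\bu_j=\bw_j-\bw_{j-1}$. On the support of $\bu_j$ we have $\tilde r[a]\le\rho_j$. Therefore
\begin{equation}\label{eq:tele}
\bw^T\mt N\bw=\sum_{j=0}^J\bu_j^T\mt N(\bw_j+\bw_{j-1}),\qquad \sum_{j=0}^J|\bu_j|_j^2\le3,\qquad \sqrt\lambda\|\bw_j+\bw_{j-1}\|\le2 .
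\end{equation}
We apply \eqref{eq:block} with $n=n_j$ to each term, omitting those with $n_j=0$.

For $j=J$ we have $\rho_J\le kL$ and $h(J,n_J)\le sK$. So the bracket in \eqref{eq:block} is at most $2\eps$.

For $j<J$ we have $L<\rho_j/k$. So the bracket is at most $\beta_j+\beta_j^2$, where $\beta_j^2=\rho_jh(j,n_j)/(\lambda k^2m)$. Summing a geometric series for each feature gives $\sum_{j<J}\rho_jn_j\le4\sum_a\tilde r[a]\le4N$. Using $n\ln(t/n)\le t$ and $\rho t=N$, we obtain
\[
\sum_{j<J}\rho_jh(j,n_j)\le4N\ln\frac{ed}{t\delta}+\sum_{j\ge0}\rho_j(t+j)\le8N\ln\frac{ed}{t\delta}.
\]
Thus $\sum_{j<J}\beta_j^2\le8\eps^2$. The lemma follows from \eqref{eq:tele} and the Cauchy--Schwarz inequality.
\end{proof}

Next we treat $\hat\bb$ and the two middle parts of \eqref{eq:split}.

\begin{lemma}\label{lem:linear}
With probability at least $1-3\delta$, all admissible pairs satisfy
\begin{gather*}
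|\ip{\bw,\hat\bb-\bb}|\le C\eps,\qquad \sum_{a:r[a]>0}w[a]^2\frac{|\hat v[a]-v[a]|}{r[a]}\le C\eps,\\
|\E_m[\ip{\bw,\mu}\ip{\bw,\xi}]|\le C\eps\,(\E_m\ip{\bw,\mu}^2)^{1/2}.
\end{gather*}
\end{lemma}
\begin{proof}
Each $z[a]=\hat b[a]-b[a]$ is centered and $m^{-1/2}$-subgaussian, so $\E e^{mz[a]^2/4}\le\sqrt2$. By Markov's inequality, $\sum_ae^{mz[a]^2/4}\le\sqrt2d/\delta$ with probability at least $1-\delta$. Jensen's inequality then gives $\sum_{a\in A}z[a]^2\le4sK/m$ for every set $A$ of size $s$. The first claim follows from $\|\bw\|^2\le1/\lambda$.

The variable $\hat v(\bx)[a]$ lies in $[0,2]$ and has mean $v[a]$, so its variance is at most $2v[a]$. Also $\ln(ed/\delta)\le sK$. By (F2), with probability at least $1-\delta$, for all $a$,
\[
|\hat v[a]-v[a]|\le C\sqrt{v[a]sK/m}+CsK/m .
\]
The second claim follows because $\sum_aw[a]^2\sqrt{v[a]}/r[a]\le\|\bw\|\le\lambda^{-1/2}$, by Cauchy--Schwarz.

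For the third claim, condition on the $m$ objects. For a set $A$ of size $s$, let $F_A\subseteq\R^m$ be spanned by the vectors $(\mu_l[a])_{l\in[m]}$ with $a\in A$. For unit vectors $\bz\in F_A$ and $\bu\in\R^A$, the sum $\sum_lz[l]\ip{\bu,\xi_l}$ is centered and $1$-subgaussian. By (F1) and a union bound over $A$, with probability at least $1-\delta$ all these sums are at most $C\sqrt{sK}$ in absolute value. Apply this to multiples of $\bz=(\ip{\bw,\mu_l})_l$ and $\bu=\bw$.
\end{proof}

The last part of \eqref{eq:split} involves no judgment noise. The next three lemmas give the restricted isometry estimate that controls it; their antecedents are described under Related Work.

For $\|\bu\|_1\le1$, let $p_\bu$ be the distribution on $\{0,\pm\vc e_1,\ldots,\pm\vc e_d\}$ that gives mass $|u[a]|$ to $\mathrm{sign}(u[a])\vc e_a$ and the remaining mass to $0$. Its mean is $\bu$. For a distribution $\nu$ on a finite set of such vectors, write $\bar\nu=\sum_\bu\nu(\bu)p_\bu$.

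\begin{lemma}\label{lem:mix}
For every $\eta>0$, $\nu$ is a finite mixture $\sum_i\pi_i\nu_i$ such that
\begin{equation}\label{eq:entropy}
\eta^2\Big(H(\nu)-\sum_i\pi_iH(\nu_i)\Big)\le H(\bar\nu)-\sum_i\pi_iH(\bar\nu_i),
\end{equation}
and $\ip{\bu,\bx}$ is $\eta$-subgaussian under $\bu\sim\nu_i$, for every $i$ and every $\bx\in[-1,1]^d$.
\end{lemma}
\begin{proof}
The function $F(\nu)=H(\bar\nu)-\eta^2H(\nu)$ is continuous on a simplex, so the convex hull of its graph is compact. Hence some finite mixture representing $\nu$, with all $\pi_i>0$, minimizes $\sum_i\pi_iF(\nu_i)$. Comparing it with the trivial mixture gives \eqref{eq:entropy}.

Fix $i$ and a distribution $\nu'$ supported within the support of $\nu_i$. For small $\theta>0$ we can write $\nu_i=\theta\nu'+(1-\theta)\nu''$ with $\nu''$ a distribution. By minimality,
\begin{align*}
0&\ge F(\nu_i)-\theta F(\nu')-(1-\theta)F(\nu'')\\
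&=\theta\big[\KL(\bar\nu'\|\bar\nu_i)-\eta^2\KL(\nu'\|\nu_i)\big]+(1-\theta)\big[\KL(\bar\nu''\|\bar\nu_i)-\eta^2\KL(\nu''\|\nu_i)\big].
\end{align*}
The last bracket is $O(\theta^2)$ as $\theta\to0$. Therefore $\KL(\bar\nu'\|\bar\nu_i)\le\eta^2\KL(\nu'\|\nu_i)$. For $f(\bu)=\ip{\bu,\bx}$, Pinsker's inequality now yields
\[
|\E_{\nu'}f-\E_{\nu_i}f|\le\|\bar\nu'-\bar\nu_i\|_1\le\eta\sqrt{2\KL(\nu'\|\nu_i)} .
\]
By the Gibbs variational formula, for every real $\tau$,
\[
\ln\E_{\nu_i}e^{\tau(f-\E_{\nu_i}f)}=\max_{\nu'}\big\{\tau(\E_{\nu'}f-\E_{\nu_i}f)-\KL(\nu'\|\nu_i)\big\}\le\tau^2\eta^2/2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rad}
Let $T\subseteq\R^d$ satisfy $0\in T$ and $\ln|T|\le4sK$, and let $\|\bu\|_1\le1$ and $\|\bu\|^2\le1/s$ for all $\bu\in T$. Let $\bx_1,\ldots,\bx_m\in[-1,1]^d$. Suppose that $R^2\ge m\lambda/s$ and $R^2\ge\sum_l\ip{\bu,\bx_l}^2$ for all $\bu\in T$. Then, for uniform $\sigma\in\{\pm1\}^m$,
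\[
\E\max_{\bu\in T}\Big|\sum_l\sigma_l\ip{\bu,\bx_l}^2\Big|\le CR\sqrt{KL}.
\]
\end{lemma}
\begin{proof}
As $0\in T$, we may drop the absolute value at the cost of a factor of two. Let $W=W(\sigma)$ be a maximizer, and let $n=\lceil\log_4s\rceil$. We construct $U_1,\ldots,U_n$ in turn. Given $U_{<i}$, apply Lemma~\ref{lem:mix} with $\eta=2^{-i}$ to the conditional law of $W$. Using fresh randomness, draw the component index $U_i$ from its conditional law given $W$ in that mixture. Finally let $U_{n+1}=W$. Put $I_i=I(W;U_{\le i})$ and $I_0=0$. By data processing, $I(\sigma;U_{\le i})\le I_i$.

Draw $X\sim p_W$ with fresh randomness. Let $p$ give mass $1/2$ to $0$ and $1/(4d)$ to each $\pm\vc e_a$. By Jensen's inequality, $\KL(p_\bu\|p)\le\ln(2+4d\|\bu\|^2)\le2K$ for $\bu\in T$. Hence $I(X;W)\le2K$. Averaging \eqref{eq:entropy} gives $4^{-i}(I_i-I_{i-1})\le I(X;U_i\mid U_{<i})$ for $i\le n$, and the right-hand sides sum to at most $I(X;W)$. Also $I_{n+1}\le4sK$. Consequently
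\begin{equation}\label{eq:info}
\sum_{i=1}^{n+1}4^{-i}I_i\le\tfrac43\cdot2K+K\le4K .
\end{equation}

Define a martingale in $\R^m$ by $g_i[l]=\E[\ip{W,\bx_l}\mid U_{\le i}]$, and let $\Delta_i=g_i-g_{i-1}$. Then $\E\|g_i\|^2\le R^2$ and $\sum_i\E\|\Delta_i\|^2\le R^2$. Given $U_{<i}$, the variable $\ip{W,\bx_l}$ is $2^{1-i}$-subgaussian. This follows from Lemma~\ref{lem:mix} for $i>1$ and from boundedness for $i=1$. By Jensen's inequality the same holds for $\Delta_i[l]$. Splitting according to whether $|\Delta_i[l]|\le2^{2-i}\sqrt L$, we get
\[
\E\Delta_i[l]^4\le C4^{-i}L\,\E\Delta_i[l]^2+C16^{-i}e^{-L}.
\]
Let $h_i=g_i^2-g_{i-1}^2=2g_{i-1}\Delta_i+\Delta_i^2$, with coordinatewise products. Since $me^{-L}\le R^2$,
\begin{equation}\label{eq:incr}
\E\|h_i\|^2\le C4^{-i}\big(R^2+L\,\E\|\Delta_i\|^2\big).
\end{equation}

For a fixed vector $h$ we have $\E\exp(\theta\ip{\sigma,h}-\theta^2\|h\|^2/2)\le1$. Since $h_i$ is a function of $U_{\le i}$, the variational formula gives $\theta\E\ip{\sigma,h_i}\le I_i+\theta^2\E\|h_i\|^2/2$ for all $\theta>0$. Thus $\E\ip{\sigma,h_i}\le(2I_i\E\|h_i\|^2)^{1/2}$. The vector $g_0$ is deterministic, so \eqref{eq:info}, \eqref{eq:incr} and Cauchy--Schwarz give
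\[
\E\sum_l\sigma_l\ip{W,\bx_l}^2=\sum_{i=1}^{n+1}\E\ip{\sigma,h_i}\le C\sqrt K\sqrt{(n+1)R^2+LR^2}\le CR\sqrt{KL}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:external}
With probability at least $1-\delta$, all admissible pairs satisfy $|(\E_m-\E)\ip{\bw,\mu}^2|\le C\eps$.
\end{lemma}
\begin{proof}
For each set of $s$ features take a net as in (F1), for the inner product defined by $\Sigma$. Let $T_0$ consist of these nets and $0$, so that $\ln|T_0|\le4sK$. It suffices to bound $Z=\max_{\bw\in T_0}|(\E_m-\E)\ip{\bw,\mu}^2|$.

Put $\Gamma=s/\lambda$. Given the objects, Lemma~\ref{lem:rad} applies to $T=\Gamma^{-1/2}T_0$ and $\bx_l=\mu_l$, with $R^2=m(1+Z)/\Gamma$. By symmetrization,
\[
\E Z\le C\sqrt{\Gamma KL/m}\,\sqrt{1+\E Z}\le C\eps\sqrt{1+\E Z},
\]
and so $\E Z\le C\eps$. For $\bw\in T_0$, the function $\ip{\bw,\mu}^2$ has values in $[0,\Gamma]$ and mean at most $1$, so its variance is at most $\Gamma$. Apply (F3) with $h=\ln(1/\delta)\le K$.
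\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use Lemmas~\ref{lem:noise}, \ref{lem:linear} and~\ref{lem:external} with $\delta/5$, which changes $\eps$ by at most a constant factor. Fix a nonzero $\br\in R_B$, and set
\[
\mt A=\Sigma_\br^{-1/2}\hat\Sigma_\br\Sigma_\br^{-1/2},\qquad \beta=\Sigma_\br^{-1/2}\bb_\br,\qquad \hat\beta=\Sigma_\br^{-1/2}\hat\bb_\br .
\]
By \eqref{eq:split} and the lemmas, $\|\mt A-\mt I\|_{\rm op}\le C\eps\le1/2$ and $\|\hat\beta-\beta\|\le C\eps$. In particular $\hat\Sigma_\br$ is invertible. Since $\|\beta\|^2=\obj(\br)\le1$, we get $\|\mt A^{-1}\hat\beta-\beta\|\le C\eps$. Both claims now follow from
\[
\hobj(\br)=\ip{\hat\beta,\mt A^{-1}\hat\beta},\qquad \ell(\hat\bw_\br,\br)-\ell(\br)=\|\mt A^{-1}\hat\beta-\beta\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose a family of distributions in $\mathcal P_\lambda$ satisfies the hypothesis of (F5), and the objectives of any two members differ by at least $\Delta$ at some $\br\in R_B$. Then $\err(k,m)\ge\Delta/2$, since a more accurate estimator would identify the member.

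We use three families with a common form. Fix $\bb\in[0,1/2]^d$ and $p\le1/4$. An object is of one of four types.
\begin{itemize}
\item With probability $1/2$, $Y$ is a uniform sign and every judgment of $a$ equals $2b[a]Y$.
\item With probability $\lambda$, $Y=0$, $\mu$ is uniform on $\{\pm1\}^d$, and judgments have no noise.
\item With probability $p$, $Y=0$ and the object is \emph{informative}. Only this type varies within a family.
\item Otherwise the label and all judgments are zero.
\end{itemize}
The correlation vector is then $\bb$, and $\Sigma=2\bb\bb^T+\mt M$, where
\[
\mt M=\lambda\mt I+p\,\E[\mu\mu^T\mid\text{informative}].
\]
So the distribution is in $\mathcal P_\lambda$. By the Sherman--Morrison formula,
\[
\obj(\br)=\frac{q(\br)}{1+2q(\br)},\qquad q(\br)=\bb_\br^T\big(\sub_\br(\mt M)+\Diag(v[a]/r[a])\big)^{-1}\bb_\br .
\]
All values of $q$ compared below lie in $[0,1]$, where a gap in $q$ gives a gap at least one ninth as large in $\obj$. By convexity, the divergence between the laws of one training example is at most $p$ times the divergence for the informative type. We write $\vc 1_A$ for the indicator vector of a set $A$.

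The first family uses the subspaces of \citet{BLLMR23}.

\begin{lemma}\label{lem:walsh}
If $s\ge2$ and $d\ge4$, then $\err(k,m)\ge c\min\{1,\sqrt{\Phi_1/(\lambda m)}\}$. Moreover, the second claim of Theorem~\ref{thm:lower} holds.
\end{lemma}
\begin{proof}
Let $n=\lfloor\log_2d\rfloor$, $u=\min(\lfloor\log_2s\rfloor,n-1)$ and $s_0=2^u$. Then $s/4\le s_0\le s$ and $u(n-u)\ge c\ln(es)\ln(ed/s)$. Identify $2^n$ of the features with $\mathbb F_2^n$. Set $b[a]=\sqrt{\lambda/s_0}$ on these features and $b[a]=0$ on the others, and take $p=\lambda$.

The family is indexed by the $u$-dimensional subspaces $V\subseteq\mathbb F_2^n$, of which there are at least $2^{u(n-u)}$. An informative object has no noise, and has $\mu[a]=\zeta(-1)^{a\cdot z}$ on $\mathbb F_2^n$ and $\mu[a]=0$ elsewhere. Here $\zeta$ is an independent uniform sign, and $z\in\mathbb F_2^n$ has density
\[
1+\theta/s_0-\theta\,\vc 1_{V^\perp}[z]
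\]
relative to the uniform law, where $\theta\in(0,1]$. Its $\chi^2$-divergence from the uniform law is at most $\theta^2/s_0$. So (F5) applies with $\theta^2=\min\{1,c\Phi_1/(\lambda m)\}$.

Put $\kappa=2+\theta/s_0\in[2,3]$. On $\mathbb F_2^n$, the matrix $\mt M/\lambda$ is block diagonal, with a block $\kappa\mt I-(\theta/s_0)\vc 1\vc 1^T$ for each coset of $V$. If the support of $\br$ contains $n_D$ points of the coset $D$, then
\[
q(\br)=\sum_D\frac{n_D/s_0}{\kappa-\theta n_D/s_0}.
\]
For $\br=\vc 1_V$ this equals $1/(\kappa-\theta)\le1$. If the support has at most $s_0$ points and all $n_D\le3s_0/4$, it is at most $1/(\kappa-3\theta/4)$, which is smaller by at least $\theta/36$. Cosets of distinct subspaces $V,V'$ share at most $s_0/2$ points. Hence the objectives for $V$ and $V'$ differ by at least $\theta/324$ at $\vc 1_V$. This proves the first claim.

Under the hypotheses of the second claim, $s_0=B$. An allocation with regret below $\theta/324$ for $V$ must contain more than $3B/4$ points of one coset of $V$. It cannot do so for two subspaces, since the two cosets would share more than $B/2$ points. So such an allocation identifies $V$, and (F5) completes the proof.
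\end{proof}

The second family covers the small cases that the first one omits.

\begin{lemma}\label{lem:single}
$\err(k,m)\ge c\min\{1,\sqrt{\ln(ed)/(\lambda m)}\}$.
\end{lemma}
\begin{proof}
Take $b[a]=\sqrt\lambda$ for all $a$ and $p=\lambda$. Index the family by $a^*\in\{0,1,\ldots,d\}$. An informative object has no noise and independent coordinates. The coordinate $\mu[a]$ is a uniform sign with probability $(1+\theta)/2$ if $a=a^*$, and with probability $1/2$ if $a\neq a^*$. Otherwise it is zero. The divergence from the member $a^*=0$ is at most $\lambda\theta^2$. The value $q(\vc e_a)$ is $2/(3+\theta)$ if $a=a^*$ and $2/3$ otherwise, a gap of at least $\theta/6$. Take $\theta^2=\min\{1,c\ln(ed)/(\lambda m)\}$.
\end{proof}

The third family hides a weak common factor in the judgment noise. The factor is hard to see with $k$ judgments, but matters after $\rho$ repeats.

\begin{lemma}\label{lem:hidden}
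If $N\ge64$, then $\err(k,m)\ge c\min\{1,\sqrt{\Phi_2/(k^2\lambda m)}\}$.
\end{lemma}
\begin{proof}
Let $t_0=\max(1,\lfloor t/8\rfloor)$ and $r_0=\lfloor\rho\rfloor$. Then $t/16\le t_0\le t$ and $2\le N/32\le t_0r_0\le B$. Take $b[a]=\sqrt{\lambda/t_0}$ for all $a$, and $p=\lambda\rho/4$.

Index the family by the empty set together with a collection of sets $A\subseteq[d]$ of size $t_0$, with pairwise intersections of size at most $t_0/2$. Use all singletons if $t_0=1$, and (F6) otherwise. The logarithm of the size of the family is at least $ct\ln(ed/t)$.

Let $\theta\le1/2$ and $\gamma^2=\theta\lambda/(pt_0)=4\theta/(\rho t_0)\le1$. An informative object carries a uniform sign $\zeta$. Its judgments take values $\pm1$, with mean $\gamma\zeta$ for $a\in A$ and mean zero for $a\notin A$. For the observed judgments of such an object, the $\chi^2$-divergence from the case $A=\emptyset$ satisfies
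\[
1+\chi^2=\tfrac12\big((1+\gamma^2)^{kt_0}+(1-\gamma^2)^{kt_0}\big)\le\cosh(kt_0\gamma^2)\le e^{(kt_0\gamma^2)^2/2}.
\]
Since $\KL\le\ln(1+\chi^2)$, the divergence for one example is at most $p(kt_0\gamma^2)^2/2=2k^2\lambda\theta^2/\rho$. As $\rho t=N$, (F5) applies with $\theta^2=\min\{1/4,c\Phi_2/(k^2\lambda m)\}$.

For the member $A$ we have $\mt M=\lambda\mt I+p\gamma^2\vc 1_A\vc 1_A^T$ and $v[a]=p(1-\gamma^2\vc 1_A[a])$. Consider $\br=r_0\vc 1_{A'}\in R_B$ with $|A'|=t_0$, and put
\[
\kappa=1+\frac p{\lambda r_0}\in[1,3/2],\qquad f=\frac{|A\cap A'|}{t_0},\qquad f'=\max\Big(0,f-\frac1{t_0r_0}\Big).
\]
The matrix in the definition of $q$ has two blocks, on $A\cap A'$ and on $A'\setminus A$, and the all-ones vector is an eigenvector of each. This gives
\[
q(\br)=\frac f{\kappa+\theta f'}+\frac{1-f}\kappa=\frac1\kappa-\frac f\kappa\cdot\frac{\theta f'}{\kappa+\theta f'} .
\]
When $A=A'$ we have $f=1$ and $f'\ge1/2$, so the subtracted term is at least $\theta/8$. For every other member $f\le1/2$, and the subtracted term is at most half of its value at $A=A'$. Any two members therefore differ in $q$ by at least $\theta/16$ at some $\br\in R_B$.
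\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:walsh} gives the term $\Phi_1$ unless $s=1$ or $d\le3$. In those cases $\Phi_1\le C\ln(ed)$, and Lemma~\ref{lem:single} gives it. Lemma~\ref{lem:hidden} gives the term $\Phi_2/k^2$ unless $N<64$. In that case $\Phi_2\le C\ln(ed)$, and Lemma~\ref{lem:single} applies again. The larger of the two terms is at least half their sum. The claim about selection is part of Lemma~\ref{lem:walsh}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:diag}}

\begin{proof}[Proof of the upper bound]
Fix a feature $a$. The estimates $\hat b[a]$, $\hat\Sigma_{aa}$ and $\hat v[a]$ are unbiased, and are averages of the variables
\[
Y\bar x[a],\qquad \bar x[a]^2-\hat v(\bx)[a]/k=\mu[a]^2+2\mu[a]\xi[a]+\mt N_{aa},\qquad \hat v(\bx)[a].
\]
These are bounded by $2$ in absolute value. Their second moments are at most
\[
\Sigma_{aa}+v[a]/k,\qquad C(\Sigma_{aa}+v[a]/k^2),\qquad 2v[a],
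\]
where the middle bound uses \eqref{eq:chaos}. Let $T_a$ be the least $h\ge1$ for which the three resulting bounds of (F2) hold. Then $\P(T_a>h)\le6e^{-h}$, so $\E e^{T_a/2}\le C$.

Put $\pi_a=b[a]^2/\Sigma_{aa}$. The $\mu[a]$ are orthogonal, so Bessel's inequality gives $\sum_a\pi_a\le1$. By Jensen's and Markov's inequalities and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:levels}
\sum_a\pi_aT_a\le C\ln(e/\delta),\qquad \max_aT_a\le C\ln(ed/\delta).
\end{equation}
On this event, the assumption on $m$ makes every $\Psi T_a/m$ smaller than a suitable constant.

Fix $\br\in R_B$ and $a$ in its support. Let $D_a=\Sigma_{aa}+v[a]/r[a]\ge\lambda$, and let $\hat D_a$ be the corresponding denominator in $\hobj_{\rm sc}$. With $\tilde r[a]=\min(r[a],1/\lambda)\le\rho$, we have $v[a]\le\tilde r[a]D_a$. Rounding $\hat\Sigma_{aa}$ up to zero cannot increase its error. Hence
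\begin{align*}
\frac{|\hat D_a-D_a|}{D_a}&\le C\sqrt{\frac{(1+\rho/k^2)T_a}{\lambda m}}+\frac{CT_a}{\lambda m}\le C\sqrt{\frac{\Psi T_a}m}\le\frac12,\\
z_a^2:=\frac{(\hat b[a]-b[a])^2}{D_a}&\le\frac{C(1+\tilde r[a]/k)T_a}m+\frac{CT_a^2}{\lambda m^2}\le\frac{C(1+\tilde r[a]/k)T_a}m .
\end{align*}
Since $b[a]^2/D_a\le\pi_a$, it follows that
\[
\left|\frac{\hat b[a]^2}{\hat D_a}-\frac{b[a]^2}{D_a}\right|\le4\sqrt{\pi_a}\,|z_a|+2z_a^2+C\pi_a\sqrt{\frac{\Psi T_a}m}.
\]
Sum over the support of $\br$, on which $\sum_a(1+\tilde r[a]/k)\le s+N/k\le\Psi$. By Cauchy--Schwarz the total is at most
\[
C\Big(\frac\Psi m\sum_a\pi_aT_a\Big)^{1/2}+\frac{C\Psi}m\max_aT_a ,
\]
and \eqref{eq:levels} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound]
It suffices to treat each of the four terms of $\Psi$.

\emph{The terms $1/\lambda$ and $\rho/(k^2\lambda)$.} In the families of Lemmas~\ref{lem:single} and~\ref{lem:hidden}, set $b[a]=0$ for $a\ne1$. In the former keep only $a^*\in\{0,1\}$. In the latter take $t_0=1$ and keep only $A\in\{\emptyset,\{1\}\}$. Then $\Sigma$ is diagonal, and the same computations give gaps of order $\min\{1,(\lambda m)^{-1/2}\}$ and $\min\{1,(\rho/(k^2\lambda m))^{1/2}\}$. The second computation needs $r_0\ge2$. If this fails, then $\rho/(k^2\lambda)\le1/\lambda$ and the first one suffices.

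\emph{The term $s$.} Let $Z$ be uniform on $\{\pm1\}^d$ and let $n\le d$. For $\omega\in\{\pm1\}^n$ and $\theta\in(0,1]$, let $Y\in\{\pm1\}$ satisfy
\[
\E[Y\mid Z]=\tfrac14\big(f_{\vc 1}(Z)+\theta f_\omega(Z)\big),\qquad f_\omega(Z)=\sin\Big(n^{-1/2}\sum_{a\le n}\omega_aZ_a\Big).
\]
For $a\le n$, independence gives
\[
\E[YZ_a]=\tfrac14c_n(1+\theta\omega_a),\qquad c_n=\sin(n^{-1/2})\cos^{n-1}(n^{-1/2})\ge0.4/\sqrt n .
\]
Let $\omega$ range over the first packing in (F6). For two of its points, taken in a suitable order, there is a set $A$ of at least $n/8$ coordinates on which the first is $1$ and the second is $-1$. Their values of $\sum_{a\in A}(\E[YZ_a])^2$ differ by $|A|c_n^2\theta/4\ge c\theta$.

The judgments $\bx$ will be generated from $Z$ alone, in a way that does not depend on $\omega$. Bounding $\KL$ by $\chi^2$ for the label given $\bx$, the divergence from the law with $\theta=0$ is at most
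\begin{equation}\label{eq:label}
\theta^2\,\E\big[(\E[f_\omega(Z)\mid\bx])^2\big].
\end{equation}
Take $n=s$ and $\mu=Z$, with no noise. Then $\Sigma=\mt I$, \eqref{eq:label} is at most $\theta^2$, and $\obj(\vc 1_A)=\sum_{a\in A}(\E[YZ_a])^2$. Apply (F5) with $\theta^2=\min\{1,cs/m\}$.

\emph{The term $N/k$.} We may assume $\lambda N\ge1$, since otherwise $N/k\le1/\lambda$. Use the same labels with $n=\lfloor\lambda N\rfloor$, and let the judgments take values $\pm1$ with means $\mu=\sqrt\lambda Z$. Then $\Sigma=\lambda\mt I$. For $A\subseteq[n]$, the vector $\br=\lfloor1/\lambda\rfloor\vc 1_A$ lies in $R_B$. All its denominators equal $D=\lambda+(1-\lambda)/\lfloor1/\lambda\rfloor\le2\lambda$. Thus $\obj(\br)=(\lambda/D)\sum_{a\in A}(\E[YZ_a])^2$, and the gaps are again at least $c\theta$.

The variables $\E[Z_a\mid\bx]$ are independent and centered. By Pinsker's inequality, their common second moment $\kappa\le1$ is at most $2I(Z_a;\bx)$. Each judgment has divergence at most $\lambda$ from a uniform sign, so $\kappa\le2k\lambda$. The $Z_a$ remain independent given $\bx$. Hence the conditional expectations of the monomials $\prod_{a\in S}Z_a$ are orthogonal, with second moments $\kappa^{|S|}$. Expanding the centered function $f_\omega$ in these monomials shows that \eqref{eq:label} is at most $\kappa\theta^2\le2k\lambda\theta^2$. Apply (F5) with $\theta^2=\min\{1,cN/(km)\}$.
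\end{proof}

\subsection{Proof of Proposition~\ref{prop:psd}}

\begin{proof}
Let $Z$ be uniform on $\{\pm1\}^d$, let $Y=Z_1$, and let the judgments take values $\pm1$ with means $\mu=Z/2$. Then $\Sigma=\mt I/4$, $v[a]=3/4$, $b[1]=1/2$ and $\obj(\vc e_1)=1/4$.

MakePSD returns $\hat\Sigma+\mt D$, where $\mt D\succeq0$ is the negative part of $\hat\Sigma$. Since $\hat\Sigma\succeq-\mt I$, we have $\mt D\preceq\mt I$. By Hoeffding's inequality, $\min_a\hat v[a]\ge1/2$ with probability tending to one. On this event $\bu^T\hat\Sigma\bu\le-\|\bu\|^2/4$ for every $\bu$ orthogonal to $\bar\bx_1,\ldots,\bar\bx_m$. So the trace of $\mt D$ is at least $(d-m)/4$.

The law of $\hat\Sigma$ is invariant under permutations of the features. Therefore $\E\mt D_{11}\ge1/4-o(1)$, and hence $\P(\mt D_{11}\ge1/8)\ge1/7-o(1)$. For two judgments with values $\pm1$, the identity $\hat\Sigma_{11}+\hat v[1]=1$ holds exactly. The objective with MakePSD at $\vc e_1$ is thus $\hat b[1]^2/(1+\mt D_{11})$. With probability at least $1/7-o(1)$ this is at most $2/9+o(1)$. Since $1/4-2/9>1/40$, the claim follows.
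\end{proof}

\end{document}
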